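# When Differential Privacy Is Already Zero-Knowledge: Private Memory and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zero-knowledge privacy asks that the output of a mechanism be simulable from $k$ random rows of its $n$-row database. In general, $\epsilon$-differential privacy does not imply this for any $k=o(n)$, even when $\epsilon=O(1/n)$. We prove that the implication holds for two large classes of mechanisms, run without modification.

First, every one-pass mechanism on a finite data universe whose *memory* is $\epsilon$-differentially private can be simulated, on every database, to statistical distance $\delta$ from $O((\epsilon n/\delta)^2)$ random rows. This covers pan-private algorithms. For constant $\delta$ the bound is optimal, and it is sublinear when $\epsilon=o(1/\sqrt n)$. If a constant multiplicative error is also allowed, then $O((1+\epsilon n)^4\log^3(2/\delta))$ rows suffice. These simulators need not be efficient.

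Second, the Gaussian mechanism for adaptively chosen linear queries on bounded rows has an explicit simulator. Its sampling rate is, up to a logarithmic factor, the sensitivity plus the squared spectral norm of the noise-normalized query matrix. For statistical simulation with small error, this is optimal up to that factor for every fixed query matrix of norm at most one.

## 1 Introduction

Differential privacy [DMNS06] limits the effect of one person's row on a release. In a social network rows are correlated, so a release can expose a person through the rows of her friends. Gehrke, Lui and Pass [GLP11] therefore proposed *zero-knowledge privacy*, a relaxation of the goal of Dalenius [Dal77]. It requires that whatever can be learned from the release could have been learned by polling $k$ people at random.

The mechanisms in [GLP11] are designed with this definition in mind. They either subsample the database or calibrate their noise to a known sampling algorithm. Later work on crowd-blending privacy [GHLP12] also relies on a sampling step. Most differentially private mechanisms read the whole database and come with no sampler. Which of them are zero-knowledge private anyway?

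One might hope that it is enough to make $\epsilon$ small, since the mechanism then protects every group of about $1/\epsilon$ people. The following example, essentially from [DMNS06], shows that it is not.

**Example (Distance to a code).** Take a binary linear code of rate $1/2$ in which any $cn$ coordinates of a random codeword are uniform. Release the distance from the database to the code, plus $Lap(1/\epsilon)$ noise. Already for $\epsilon=O(1/n)$, the release distinguishes codewords from random strings. No simulator with $cn$ rows can do so.

The curator in this example stores the raw rows while it computes. We show that this is unavoidable. If the curator's memory is differentially private while the rows go by, and $\epsilon=O(1/n)$, then a *constant* number of random rows simulates the output to any constant accuracy.

### 1.1 Towards Zero-Knowledge from Differential Privacy

Privacy of a curator's memory was introduced by Dwork, Naor, Pitassi, Rothblum and Yekhanin [DNP+10] under the name *pan-privacy*. Amin, Joseph and Mao [AJM20] showed that pure pan-privacy against two intrusions is equivalent to sequentially interactive local privacy. The single-intrusion model is more powerful, and it is closely tied to the robust shuffle model [BCJM21]. We assume only privacy against a single intrusion.

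The closest earlier result is due to Cheu and Ullman [CU21]. They use a hybrid argument to bound how well a pan-private algorithm can distinguish an i.i.d. stream from a mixture of i.i.d. streams. For i.i.d. rows, their bound already suggests the error $\epsilon n/\sqrt k$ that we obtain. Their hybrids need a reference stream with independent rows. Zero-knowledge privacy concerns worst-case databases, or equivalently arbitrarily correlated rows, and the mechanism may treat each person differently. For such rows, the standard bound on the information in a release is $O(\epsilon n)$. The better bound $O(\epsilon^2n)$ assumes independence [MMP+10].

Ghosh and Kleinberg [GK17] derive guarantees against inference from differential privacy when the correlations are suitably restricted. Lu and Sridharan [LS26] study prediction by an attacker who holds a random part of the data. To our knowledge, no implication from pan-privacy to zero-knowledge privacy with sublinearly many rows was known.

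### 1.2 Our Results

**Setting #1. Arbitrary mechanisms with private memory:** Let $Y$ be the output of a one-pass mechanism on a finite universe whose memory is $\epsilon$-differentially private. We prove that for *every* distribution of the database $D$ and every $k\ge\epsilon n$,

$$I(D;\,Y\mid k\text{ random rows of }D)\ \le\ 2.2\,(\epsilon n)^2/k .$$

The bound does not depend on the size of the universe, the memory or the output (Theorem 5). It yields a single simulator that works on all databases, with error $\delta$, from $O((\epsilon n/\delta)^2)$ rows (Theorem 6). The result extends to approximate differential privacy with a sufficiently small additive parameter. It applies to every differentially private noisy sum with data-independent noise, whatever the noise distribution.

Low sample complexity implies low sensitivity, and the converse is false [DMNS06]. Theorem 6 restores the converse for functions computable with private memory. In particular, every lower bound on sample complexity becomes a lower bound for pan-privacy (Corollary 7).

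The quadratic dependence on $\epsilon n$, the assumption on the memory, and a positive $\delta$ are all necessary (Proposition 8). Under pure privacy, $\delta$ can be made negligible at the price of a fourth power of $\epsilon n$ and a small multiplicative error (Theorem 9). These results are in Sections 3 and 4.

**Setting #2. The Gaussian mechanism:** The general bound says nothing once $\epsilon\ge 1/\sqrt n$. For Gaussian noise we can go well beyond this threshold. Suppose the rows lie in the unit ball and the noise has variance one. Let $\rho$ be the $L_2$-sensitivity of all $m$ linear queries together, and let $\lambda$ be the squared spectral norm of the query matrix. We show that

$$k=O\big((1+n(\rho+\lambda))\log(nm/\delta)\big)$$

rows simulate the interaction to statistical distance $\delta\le 1/2$, even if the queries are chosen adaptively (Theorem 11). For every fixed workload with $\lambda\le1$, statistical distance $\rho/12$ requires $\Omega(n(\rho+\lambda))$ rows (Proposition 12).

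This gives a composition rule in which matrices are added, whereas the rule of [GLP11] adds sample sizes. It also determines, up to a logarithmic factor, the sample size needed in a Gaussian version of their Democrats vs. Republicans example. These results are in Section 5.

## 2 Zero-Knowledge Privacy and Private Memory

### 2.1 Definitions

A database is an element $D\in X^n$, where the universe $X$ contains a null value $\perp$. We write $(D_{-i},\perp)$ for $D$ with row $i$ replaced by $\perp$. For distributions $P$ and $Q$, we write $P\approx_{\epsilon,\delta}Q$ if every event $W$ satisfies $P(W)\le e^\epsilon Q(W)+\delta$ and $Q(W)\le e^\epsilon P(W)+\delta$. Statistical distance is denoted $TV$, and binary entropy is denoted $h$. Information is measured in nats.

The class $RS(k)$ consists of the algorithms that see only $(R,D_R)$, where $R$ is a uniformly random $k$-subset of $[n]$. If $k>n$, we take $R=[n]$. Simulators are arbitrary randomized maps, with no bound on their running time.

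**Definition 1 ([GLP11]).** A mechanism $San$ is **$(\epsilon,\delta)$-zero-knowledge private with respect to $RS(k)$** if some $T\in RS(k)$ has the following property. Each adversary $A$ has a simulator $S$ such that, for all $D$, all auxiliary inputs $z$ and all $i\in[n]$,

$$Out_A(A(z)\leftrightarrow San(D))\ \approx_{\epsilon,\delta}\ S(z,T(D_{-i},\perp),i,n).$$

We say that $San$ is **$(\epsilon,\delta)$-simulable from $k$ rows** if the same holds with $S(z,R,D_R)$ on the right, so that no row is concealed.

**Lemma 2.** *Suppose that $San$ is $(\epsilon_1,\delta_1)$-simulable from $k$ rows, and that every adversary's outputs on $D$ and on $(D_{-i},\perp)$ are always $\approx_{\epsilon_0,\delta_0}$. Then $San$ is $(\epsilon_0+\epsilon_1,\ e^{\epsilon_0}\delta_1+e^{\epsilon_1}\delta_0)$-zero-knowledge private with respect to $RS(k)$.*

*Proof.* Let $T$ output its sample. Run the simulator on the sample from $(D_{-i},\perp)$, and chain the two inequalities in each direction. □

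A *one-pass mechanism* has a finite universe $X$, a countable state space, an initial distribution $P_0$, and a Markov kernel $K_t^a$ on states for each $t\in[n]$ and $a\in X$. It draws $S_0\sim P_0$ and obtains $S_t$ by applying $K_t^{D_t}$ to $S_{t-1}$. Its output is a randomized function of $S_n$. The law of $S_t$ is thus $P_t^D=P_{t-1}^DK_t^{D_t}$.

**Definition 3.** A one-pass mechanism is **$(\epsilon,\delta_0)$-memory-private** if

$$P_{t-1}^DK_t^a\ \approx_{\epsilon,\delta_0}\ P_{t-1}^DK_t^b\qquad\text{for all }D\in X^n,\ t\in[n],\ a,b\in X .$$

When $\delta_0=0$, we call it $\epsilon$-memory-private.

The definition concerns one state at a time. Two consecutive states may together reveal a row completely. By postprocessing, each state and the output are $(\epsilon,\delta_0)$-differentially private in every row. We assume throughout that $\epsilon\le1$ and $\delta_0\le1/2$, and we put

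$$\omega=h(\delta_0)+\delta_0\ln|X| ,$$

which is zero under pure privacy.

### 2.2 Simple Examples of Memory-Private Mechanisms

**Example (Pan-private algorithms).** Pan-privacy, as defined in [AJM20, CU21], requires any one state and the output to be jointly differentially private. Discarding the output gives Definition 3.

**Example (Noisy sums).** Let $San(D)=N+\sum_if_i(D_i)$ take values in a countable abelian group, where the noise $N$ is independent of $D$. Start from $N+\sum_if_i(\perp)$, and add $f_t(D_t)-f_t(\perp)$ at step $t$. The state at time $t$ is $San(D_1,\dots,D_t,\perp,\dots,\perp)$. Hence, if $San$ is $(\epsilon,\delta_0)$-differentially private, then it is $(\epsilon,\delta_0)$-memory-private. This includes noisy histograms, linear sketches and tree-based counters, with arbitrarily correlated noise.

**Example (Shuffling with dummy users).** Suppose the shuffled messages of $n_0$ users of a local randomizer are $(\epsilon,\delta_0)$-differentially private. Run the protocol with the $n$ real users and $n_0-1$ further users who hold $\perp$. As in [BCJM21], start from the dummy messages and insert the messages of one real user at a time. This execution is $(\epsilon,\delta_0)$-memory-private.

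## 3 Private Memory Implies Zero-Knowledge Privacy

### 3.1 What a Release Adds to a Random Sample

We begin by comparing the information carried by two close channels.

**Lemma 4.** *Let $V$ be a random element of $X$. Let $S$ and $S'$ have laws $q_a$ and $q'_a$ given $V=a$, where $q_a\approx_{\epsilon,\delta_0}q'_a$ for all $a$. If $0<p\le1$ and $p\ge\epsilon$, then*

$$(1-p)\,I(V;S)\ \le\ I(V;S')+1.1\,\epsilon^2/p+\omega .$$

Intuitively, the two informations can differ by order $\epsilon$, but only when they are large. Discounting one of them by the factor $1-p$ absorbs this first-order term.

*Proof.* Suppose first that $\delta_0=0$. Since $q'_a\ge e^{-\epsilon}q_a\ge(1-p)q_a$, we can write $q'_a=(1-p)q_a+pw_a$ for a distribution $w_a$. Let $\mu$ be the law of $S'$. Expanding the logarithms gives the identity

$$(1-p)KL(q_a\|\mu)+p\,KL(w_a\|\mu)=KL(q'_a\|\mu)+(1-p)KL(q_a\|q'_a)+p\,KL(w_a\|q'_a).$$

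The ratio $q_a/q'_a$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean one under $q'_a$. Therefore

$$\chi^2(q_a\|q'_a)\le(e^\epsilon-1)(1-e^{-\epsilon})\le1.1\epsilon^2 .$$

Also $w_a-q'_a=\frac{1-p}{p}(q'_a-q_a)$. Since $KL\le\chi^2$, the last two terms of the identity sum to at most

$$\Big((1-p)+\frac{(1-p)^2}{p}\Big)\,1.1\epsilon^2\ \le\ \frac{1.1\epsilon^2}{p}.$$

Drop the term $p\,KL(w_a\|\mu)$ and average over $a$. The claim follows because $I(V;S)\le\mathbb E\,KL(q_V\|\mu)$ and $I(V;S')=\mathbb E\,KL(q'_V\|\mu)$.

Now let $\delta_0>0$. Clip $q_a$ pointwise to the band $[e^{-\epsilon}q'_a,\,e^\epsilon q'_a]$. This removes mass at most $\delta_0$ and adds mass at most $\delta_0$. Restore total mass one by moving in a single direction within the band, which is possible because the band contains $q'_a$. The resulting distribution $\tilde q_a$ satisfies $\tilde q_a\approx_{\epsilon,0}q'_a$ and $TV(q_a,\tilde q_a)\le\delta_0$.

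Couple $\tilde S\sim\tilde q_V$ with $S$ so that the indicator $E$ of $\tilde S\ne S$ has mean at most $\delta_0$. Then

$$I(V;S)\le I(V;\tilde S)+H(E)+I(V;S\mid\tilde S,E)\le I(V;\tilde S)+\omega .$$

Apply the pure case to $\tilde S$. □

**Theorem 5.** *Let $San$ be $(\epsilon,\delta_0)$-memory-private, and let $D$ have any distribution on $X^n$. Let $R$ be an independent uniform $k$-subset of $[n]$, where $\max\{1,\epsilon n\}\le k\le n$. Then*

$$I(D;S_n\mid R,D_R)\ \le\ \frac{2.2\,(\epsilon n)^2}{k}+2n\omega .$$

Intuitively, we let an observer watch the rows go by and see each one with probability $p$. At step $t$, the memory's lead over the observer can grow only through what the memory knows about row $t$. With probability $p$ the observer sees that row, and this part of the lead disappears. That is the discount in Lemma 4.

Revealing random coordinates to weaken correlations is the idea behind the pinning lemma [Mon08, RT12]. Here the coordinates are revealed in step with the computation, and the gain is charged directly against the growth of the memory's information.

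*Proof.* Let $p=k/n$. Independently for each $t$, let $Z_t=D_t$ with probability $p$, and otherwise let $Z_t$ be an erasure symbol outside $X$. These coins are independent of $D$ and of the mechanism. Define

$$J_t=I(D;S_t\mid Z_{\le t}),\qquad J_0=0 .$$

Conditioning on the $t$-th coin and then using the chain rule, we get

$$\begin{aligned}J_t&=(1-p)\,I(D;S_t\mid Z_{<t})+p\,I(D;S_t\mid D_t,Z_{<t})\\&=I(D;S_t\mid D_t,Z_{<t})+(1-p)\,I(D_t;S_t\mid Z_{<t}).\end{aligned}\tag{1}$$

Let $S'_t$ be obtained by applying $K_t^\perp$ to $S_{t-1}$. Given $D_t$, the state $S_t$ is also obtained from $S_{t-1}$ by a fixed kernel. Two applications of the data processing inequality give

$$\begin{aligned}I(D;S_t\mid D_t,Z_{<t})&\le I(D;S_{t-1}\mid D_t,Z_{<t})\\&=J_{t-1}-I(D_t;S_{t-1}\mid Z_{<t})\\&\le J_{t-1}-I(D_t;S'_t\mid Z_{<t}).\end{aligned}\tag{2}$$

Condition on $Z_{<t}=z$ and $D_t=a$, and let $\bar P=\mathbb E[P_{t-1}^D\mid z,a]$. The states are independent of $Z$ given $D$, so $S_t$ and $S'_t$ have laws $\bar PK_t^a$ and $\bar PK_t^\perp$. Averaging Definition 3 over $D$ shows that these laws are $\approx_{\epsilon,\delta_0}$. We may therefore apply Lemma 4 for each $z$. Together with (1) and (2), it gives

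$$J_t\le J_{t-1}+1.1\epsilon^2/p+\omega .$$

Hence $J_n\le1.1(\epsilon n)^2/k+n\omega$.

Finally, let $f(j)$ be the information in the theorem when the sample has size $j$. By the chain rule, $f$ is nonincreasing. We have $J_n=\mathbb Ef(B)$ for $B\sim Bin(n,k/n)$. A binomial variable with integer mean has that mean as its median, so $J_n\ge f(k)/2$. □

**Remark.** The distribution of $D$ is arbitrary, so the bound remains true after conditioning on any auxiliary information about $D$. An adversary who has polled $k\gg(\epsilon n)^2$ people gains almost no information from an $\epsilon$-memory-private release, whatever she knows about the social network.

### 3.2 Constructing the Simulator

**Theorem 6.** *Let $0<\delta<1$, and let $San$ be $(\epsilon,\delta_0)$-memory-private with $n\omega\le\delta^2/2$. Let $k\ge3(\epsilon n/\delta)^2$ be a positive integer. Then $San$ is $(0,\delta)$-simulable from $k$ rows, and it is $(\epsilon,4\delta)$-zero-knowledge private with respect to $RS(k)$.*

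Intuitively, a simulator that knows the distribution of $D$ can complete its sample to a plausible database and run the mechanism on that. The minimax theorem removes the need to know the distribution. See [CLP15] for other uses of minimax in building simulators.

*Proof.* We may assume $k\le n$. The hypothesis implies $k\ge\epsilon n$.

Let $\sigma$ range over the randomized maps from samples $(R,D_R)$ to databases. These maps form a compact convex subset of a finite-dimensional space. Define

$$Err(D,\sigma)=\mathbb E_R\ TV\Big(P_n^D,\ \sum_{D'}\sigma(D'\mid R,D_R)\,P_n^{D'}\Big),$$

which is convex and continuous in $\sigma$.

Fix a distribution $\pi$ of $D$, and let $\sigma$ draw $D'$ from the posterior of $D$ given the sample. The mixture above is then the conditional law of $S_n$ given the sample. Pinsker's inequality, Jensen's inequality and Theorem 5 give

$$\mathbb E_{D\sim\pi}Err(D,\sigma)\le\sqrt{\tfrac12I(D;S_n\mid R,D_R)}\le\sqrt{1.1(\epsilon n)^2/k+n\omega}\le\delta .$$

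By the minimax theorem, a single $\sigma$ satisfies $Err(D,\sigma)\le\delta$ for every $D$. The simulator draws $D'$ from this $\sigma$ and runs $A(z)$ on $San(D')$. Its error is at most $\delta$ by convexity and postprocessing. Lemma 2 gives the last claim, since $e^\epsilon\delta+\delta_0\le4\delta$. □

Following [GLP11], a function $g:X^n\to\mathbb R^m$ has *$(\alpha,\beta)$-sample complexity* with respect to $RS(k)$ if some algorithm in $RS(k)$ approximates $g(D)$ to $L_1$ error $\alpha$, with probability at least $1-\beta$, on every $D$.

**Corollary 7.** *Suppose an $\epsilon$-memory-private mechanism approximates $g(D)$ to $L_1$ error $\alpha$, with probability at least $1-\beta$, on every $D$. Then $g$ has $(\alpha,\beta+\delta)$-sample complexity with respect to $RS(\lceil3(\epsilon n/\delta)^2\rceil)$.*

*Proof.* Use the simulator for the adversary that outputs the release. □

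The same argument applies to any search or decision problem, including promise problems. If success probability $2/3$ requires $s\ge2$ random rows, then every $\epsilon$-pan-private algorithm with success probability $3/4$ has $\epsilon=\Omega(\sqrt s/n)$.

### 3.3 Tightness

**Proposition 8.** *There are constants $c,C>0$ such that the following hold for $X=\{0,1\}$ whenever $\epsilon n\ge C$.*

1. *Some $\epsilon$-memory-private mechanism is $(1,0.1)$-zero-knowledge private with respect to $RS(k)$ only if $k\ge c\min\{n,(\epsilon n)^2\}$.*
2. *Some $\epsilon$-differentially private mechanism is not $(1,0.1)$-zero-knowledge private with respect to $RS(\lfloor cn\rfloor)$.*
3. *Some $\epsilon$-memory-private mechanism is not $(1,0)$-zero-knowledge private with respect to $RS(\lfloor cn\rfloor)$.*

*Proof.* Under $(1,0.1)$-zero-knowledge privacy, a test that errs with probability at most $0.01$ on the real output errs with probability at most $0.01e+0.1<0.13$ on the simulated output.

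(1) Release $N+\sum_iD_i$, where $\Pr[N=j]\propto e^{-\epsilon|j|}$ on the integers. This noisy sum is $\epsilon$-memory-private. Let $\gamma$ be a large constant times $\max\{1/(\epsilon n),1/\sqrt n\}$, and take $C$ large enough that $\gamma\le1/4$. Let the rows be i.i.d. with mean either $\frac12+\gamma$ or $\frac12-\gamma$. By Chebyshev's inequality, comparing the release with $n/2$ identifies the mean with error at most $0.01$. The two laws of the sample have divergence $O(k\gamma^2)$, so the simulator needs $k=\Omega(1/\gamma^2)$.

(2) By the Gilbert–Varshamov bound, there is a linear code $\mathcal C$ of dimension $\lfloor n/2\rfloor$ whose dual has distance greater than $cn$. A sample of $\lfloor cn\rfloor$ rows has the same law for a uniform codeword as for a uniform string. By a volume bound, a uniform string is at distance at least $n/10$ from $\mathcal C$, except with probability $2^{-\Omega(n)}$. So $dist(D,\mathcal C)+Lap(1/\epsilon)$ distinguishes the two cases with error at most $0.01$, while every simulator has average error $1/2$.

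(3) Release $D+N\in\mathbb F_2^n$, where $\Pr[N=u]\propto e^{-\epsilon\,dist(u,\mathcal C)}$. This is an $\epsilon$-differentially private noisy sum. Average the probability of the output $0^n$ over uniform codewords, and separately over uniform strings. The simulator's two averages are equal. Thus $(1,0)$-zero-knowledge privacy would give $1\le e^2(e^{-\epsilon n/10}+2^{-\Omega(n)})$, which is false for large $C$. □

## 4 Achieving Negligible Error

The sample size in Theorem 6 is polynomial in $1/\delta$. In privacy one usually wants $\delta$ to be negligible, and accepts a small multiplicative error in exchange. We now obtain such a guarantee for the same unmodified mechanism.

**Theorem 9.** *Let $San$ be $\epsilon$-memory-private, and let $\epsilon',\delta\in(0,1]$. Then $San$ is $(\epsilon',\delta)$-simulable from*

$$k=O\big((1+\epsilon n)^4\ln^3(2/\delta)/\epsilon'^4\big)$$

*rows. Hence it is $(\epsilon+\epsilon',3\delta)$-zero-knowledge private with respect to $RS(k)$.*

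Intuitively, we run a second copy of the mechanism on the observer's predictions of the rows. We then track a high moment of the likelihood ratio between the two copies. To first order, this moment grows only if the rare states that dominate it are correlated with the current row. Sampling limits how often that can happen.

*Proof.* Put $\kappa=\epsilon n$, $\alpha=(4/\epsilon')\ln(6/\delta)$ and $b=\alpha+1$. Choose $p$ so that $pn=\lceil(768\alpha(1+\kappa)^2/\epsilon')^2\rceil$. If $p\ge1$, the simulator can read everything, so assume $p<1$. Fix a distribution of $D$, and define $Z_t$ as in Theorem 5.

**The reference run.** Let $m_t$ be the law of $D_t$ given $Z_{<t}$. Define

$$\bar K_t=\sum_am_t(a)K_t^a,\qquad\mu_0=P_0,\qquad\mu_t=\mu_{t-1}\bar K_t .$$

The distribution $\mu_t$ is determined by $Z_{<t}$ and is a mixture of the laws $P_t^{D'}$. All these laws have the same support, and we restrict attention to it. By Definition 3, we can write

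$$\mu_{t-1}K_t^a=(1+\ell_t(a,\cdot))\,\mu_t,\quad\text{where}\quad e^{-\epsilon}\le1+\ell_t\le e^\epsilon\quad\text{and}\quad\sum_am_t(a)\ell_t(a,\cdot)=0.\tag{3}$$

By group privacy, the ratio $r_t=P_t^D/\mu_t$ lies in $[e^{-\kappa},e^\kappa]$.

Fix $\beta\in\{\alpha+1,-\alpha\}$, so that $|\beta|\le b$ and $|\beta-1|\le b$. Define

$$w_t=\mu_tr_t^\beta,\qquad N_t=\sum_sw_t(s),\qquad\nu_t=w_t/N_t .$$

These depend on $D$ and $Z_{<t}$. We have $N_0=1$ and $1\le N_t\le e^{b\kappa}$, where the lower bound is Jensen's inequality. The function $(u,v)\mapsto u^\beta v^{1-\beta}$ is convex and homogeneous of degree one. So every kernel $K$ satisfies, pointwise,

$$(P_{t-1}^DK)^\beta(\mu_{t-1}K)^{1-\beta}\le w_{t-1}K.\tag{4}$$

Given $D$ and $Z$, draw $\tilde S_t\sim\nu_t$, and let $I_t=I(D_t;\tilde S_t\mid Z_{<t})$.

**Growth of the moment.** Let $\bar\ell_t=\sum_s\nu_t(s)\ell_t(D_t,s)$. Take $K=K_t^{D_t}$ in (4) and sum over states. Since $x^{1-\beta}$ is convex, Jensen's inequality gives $N_t(1+\bar\ell_t)^{1-\beta}\le N_{t-1}$. By (3) we have $0\le\bar\ell_t-\ln(1+\bar\ell_t)\le\epsilon^2$, and so

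$$\ln N_t-\ln N_{t-1}\le(\beta-1)\bar\ell_t+b\epsilon^2 .$$

Now $\mathbb E\bar\ell_t=\mathbb E\,\ell_t(D_t,\tilde S_t)$. By (3), this would vanish if $D_t$ and $\tilde S_t$ were independent given $Z_{<t}$. The range of $\ell_t$ has length at most $2.4\epsilon$, so Pinsker's inequality gives $|\mathbb E\bar\ell_t|\le2\epsilon\sqrt{I_t}$. Therefore

$$\mathbb E\ln N_n\le2b\epsilon\sum_t\sqrt{I_t}+bn\epsilon^2.\tag{5}$$

**Bounding the correlations.** Let $\nu'_t=\nu_{t-1}\bar K_t$. The laws $P_t^D$ and $P_{t-1}^D\bar K_t$ are within a factor $e^\epsilon$ of each other. So (4) with $K=\bar K_t$ gives $w_t\le e^{b\epsilon}w_{t-1}\bar K_t$. Equivalently,

$$\nu_t\le e^{\eta_t}\nu'_t,\qquad\text{where }\eta_t=b\epsilon+\ln N_{t-1}-\ln N_t .$$

Both $\nu_t$ and $\nu'_t$ are probability distributions, so $\eta_t\ge0$ and $TV(\nu_t,\nu'_t)\le\eta_t$. Moreover $\sum_t\eta_t\le b\kappa$, because the sum telescopes and $N_n\ge1$.

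Let $\tilde J_t=I(D;\tilde S_t\mid Z_{\le t})$ and $\xi_t=\mathbb E[\nu'_t\mid Z_{<t}]$. The kernel $\bar K_t$ is determined by $Z_{<t}$, so data processing gives $\mathbb E\,KL(\nu'_t\|\xi_t)\le\tilde J_{t-1}$.

The ratios of $\nu_t$, $\nu'_t$ and $\xi_t$ to $\mu_t$ all lie in $[e^{-2b\kappa},e^{b\kappa}]$. Hence $|\ln(\nu_t/\xi_t)|\le3b\kappa$, and

$$KL(\nu_t\|\xi_t)-KL(\nu'_t\|\xi_t)\le\sum_s(\nu_t(s)-\nu'_t(s))\ln\frac{\nu_t(s)}{\xi_t(s)}\le6b\kappa\,\eta_t .$$

Conditioning on the $t$-th coin as in (1), we obtain

$$\tilde J_t+pI_t=I(D;\tilde S_t\mid Z_{<t})\le\mathbb E\,KL(\nu_t\|\xi_t)\le\tilde J_{t-1}+6b\kappa\,\mathbb E\eta_t .$$

Since $\tilde J_0=0$, summing over $t$ gives $p\sum_tI_t\le6b^2\kappa^2$. By (5), the Cauchy–Schwarz inequality and $b\le 2\alpha$,

$$\mathbb E\ln N_n\le\frac{6b^2\kappa^2}{\sqrt{pn}}\le\frac{\alpha\epsilon'}{32}.$$

**The simulator.** Since $\ln N_n\ge0$, Markov's inequality shows that, with probability at least $3/4$ over $(D,Z)$, we have $\ln N_n\le\alpha\epsilon'/4$ for both values of $\beta$. The two values of $N_n$ are $\mathbb E_{P_n^D}[r_n^\alpha]$ and $\mathbb E_{\mu_n}[r_n^{-\alpha}]$. In that case, a second use of Markov's inequality gives

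$$\Pr_{P_n^D}[r_n>e^{\epsilon'/2}]\le\delta/6\qquad\text{and}\qquad\Pr_{\mu_n}[r_n<e^{-\epsilon'/2}]\le\delta/6 ,$$

so $P_n^D\approx_{\epsilon'/2,\,\delta/6}\mu_n$.

Call a set of databases a *cluster* if the laws $P_n^{D'}$ of its members are pairwise $\approx_{\epsilon',\,\delta/2}$. The set $\{D':P_n^{D'}\approx_{\epsilon'/2,\,\delta/6}\mu_n\}$ is a cluster determined by $Z$. Thus, for each distribution of $D$, some rule maps $Z$ to a cluster that contains $D$ with probability at least $3/4$. There are finitely many such rules. By the minimax theorem, one randomized rule achieves probability $3/4$ for every $D$.

Apply this rule independently to $J=\lceil8\ln(4/\delta)\rceil$ independent copies of $Z$. Choose a database $D'$ that lies in more than half of the resulting clusters, and run $A(z)$ on $San(D')$. By Hoeffding's inequality, $D$ itself lies in more than half of them, except with probability $\delta/4$. When it does, $D'$ exists and shares a cluster with $D$.

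The $J$ samples involve at most $k=2Jpn$ rows, except with probability $\delta/4$. They can be generated from $(R,D_R)$ by drawing the $J$ index sets and mapping their union into $R$ by a uniformly random injection. The total additive error is at most $\delta$. Lemma 2 gives the last claim. □

## 5 Zero-Knowledge Privacy of the Gaussian Mechanism

In this section $X$ is the Euclidean unit ball of $\mathbb R^d$, and $\perp=0$. The adversary asks $m$ adaptive queries. Query $j$ consists of vectors $a_{j1},\dots,a_{jn}\in\mathbb R^d$, and its answer is

$$y_j=\sum_i\langle a_{ji},D_i\rangle+N(0,1).$$

Other noise levels are obtained by rescaling the queries. Let $Q_i$ be the $m\times d$ matrix with rows $a_{1i},\dots,a_{mi}$, and let $M_i=Q_iQ_i^{\top}$. The *Gaussian mechanism with budget $(\rho,\lambda)$* enforces the operator norm bounds

$$\max_i\|M_i\|\le\rho^2\qquad\text{and}\qquad\Big\|\sum_iM_i\Big\|\le\lambda .$$

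It does so by treating as zero any query that would violate them. This check depends only on the queries. The first bound is the usual sensitivity constraint of differential privacy.

### 5.1 Constructing the Simulator

Let $\varphi_v$ be the density of $N(v,I_d)$. We first show that a slightly shifted Gaussian can usually be generated without knowing the shift. This is a Gaussian form of the privacy blanket decomposition [BBGN19].

**Lemma 10.** *Let $0<p\le1/2$, $L\ge1$ and $s=p/\sqrt{8L}$. For every $v$ with $\|v\|\le s$, there is a probability density $g_v\le2\varphi_v$ such that*

$$\varphi_v=(1-p)\varphi_0+p\,g_v+e_v,\qquad\text{where }\|e_v\|_1\le4e^{-L}.$$

*Proof.* Let $E=\{u:|\ln(\varphi_v(u)/\varphi_0(u))|\le p\}$. The logarithm equals $\langle u,v\rangle-\|v\|^2/2$, and $s^2\le p$. So the complement of $E$ has $\varphi_0$-measure at most $2e^{-p^2/(8s^2)}=2e^{-L}$. The reflection $u\mapsto v-u$ preserves $E$ and exchanges the two densities. Hence $E$ has the same measure under both.

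Set $g_v=(\varphi_v-(1-p)\varphi_0)/p$ on $E$, and $g_v=\varphi_v$ elsewhere. Then $g_v$ integrates to one. It is nonnegative because $(1-p)e^p\le1$, and it is at most $2\varphi_v$ because $1-(1-p)e^{-p}\le2p$. The remainder $e_v$ vanishes on $E$ and equals $(1-p)(\varphi_v-\varphi_0)$ elsewhere. □

We use the matrix Chernoff bound [Tro12] in the following form. Let $B_i$ be independent positive semidefinite $m\times m$ matrices with $\|B_i\|\le r$ and $\|\sum_i\mathbb EB_i\|\le\mu$. Then, for $\tau\ge\mu$,

$$\Pr\Big[\Big\|\sum_iB_i\Big\|\ge\tau\Big]\le m\,(e\mu/\tau)^{\tau/r}.$$

**Theorem 11.** *Let $0<\delta<1$ and $L=\ln((4n+m+1)/\delta)$. Suppose that*

$$480\,L\,n(\rho+\lambda)+6L\ \le\ k\ \le\ n .$$

*Then the Gaussian mechanism with budget $(\rho,\lambda)$ and $m$ adaptive queries is $(0,\delta)$-simulable from $k$ rows. It is $(2\rho\sqrt L,\,4\delta)$-zero-knowledge private with respect to $RS(k)$.*

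Intuitively, each row in turn borrows enough of the mechanism's noise for Lemma 10 to apply. With probability $1-p$ the row is not needed, and the borrowed noise is returned for the next row to use. Only the sampled rows consume noise, and the spectral budget ensures that enough remains.

Answering adaptive Gaussian queries from a Gaussian observation made in advance is an idea used by Smith and Thakurta [ST22]. The return of unused noise is what makes the sampling rate linear in $\lambda$ rather than in $\sqrt\lambda$.

*Proof.* Let $p=k/(2n)$ and $s=p/\sqrt{8L}$. For $G\subseteq[n]$, put

$$C_G=I_m-s^{-2}\sum_{i\in G}M_i .$$

Let $\gamma_G$ be the density of $N(0,C_G)$ if $C_G$ is positive definite, and let $\gamma_G=0$ otherwise.

**The simulator.** The simulator forms a set $G$ that contains each row independently with probability $p$. This can be done from $k$ random rows unless $|G|>k$, which has probability at most $e^{-k/6}\le e^{-L}$. For each $i\in G$ it draws $U_i\sim g_{sD_i}$, by rejection sampling from $\varphi_{sD_i}$.

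It then answers the queries one at a time, as if the vector of answers had law

$$N\Big(s^{-1}\sum_{i\in G}Q_iU_i,\ C_G\Big).$$

The first $j$ entries of the mean, and the leading $j\times j$ block of $C_G$, depend only on the first $j$ queries. So $y_j$ can be drawn from its Gaussian conditional law given $y_1,\dots,y_{j-1}$. The simulator aborts if the leading block is not positive definite. It never rewinds the adversary.

Fix the adversary's input and coins. The matrices $Q_i$ are then functions of the transcript $y\in\mathbb R^m$, and their $j$-th rows depend only on $y_{<j}$. For fixed vectors $x_1,\dots,x_n$, the function $y\mapsto\gamma_G(y-\sum_iQ_ix_i)$ is the density of the completed runs of a sequential sampler of the kind just described. Therefore

$$\int\gamma_G\Big(y-\sum_iQ_ix_i\Big)\,dy\le1,\tag{6}$$

even though $Q_i$ and $C_G$ vary with $y$.

**Good sets.** Fix $y$, and with it the matrices. Call $G$ *good* if $\|\sum_{i\in G}M_i\|\le\tau$, where $\tau=s^2/2=p^2/(16L)$. Subsets of good sets are good. Since $p\ge240L(\rho+\lambda)$, we have

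$$\tau/\rho^2>L>1\qquad\text{and}\qquad e\cdot2p\lambda/\tau\le1/e .$$

In particular, $C_{G\cup\{t\}}$ is positive definite whenever $G$ is good.

For $G\subseteq[t]$, let $\theta_t(G)$ be the probability that $G\cup G'$ is good, where $G'$ contains each of $t+1,\dots,n$ independently with probability $2p$. The matrix Chernoff bound gives $\theta_0(\emptyset)\ge1-me^{-L}$. For $G\subseteq[t-1]$ and $G^+=G\cup\{t\}$, we have

$$\theta_{t-1}(G)=(1-2p)\theta_t(G)+2p\,\theta_t(G^+)\qquad\text{and}\qquad\theta_t(G^+)\le\theta_t(G).\tag{7}$$

**Hybrids.** For $G\subseteq[t]$, define

$$H_t(G)=p^{|G|}(1-p)^{t-|G|}\ \mathbb E_U\,\gamma_G\Big(y-s^{-1}\sum_{i\in G}Q_iU_i-\sum_{i>t}Q_iD_i\Big),$$

and let $F_t(y)=\sum_{G\subseteq[t]}H_t(G)\theta_t(G)$. The real density of the transcript is $H_0(\emptyset)$. If we ignore the limit on $|G|$, the simulated density is $\sum_GH_n(G)$, which is at least $F_n(y)$.

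Fix a good $G\subseteq[t-1]$, and let $v=sD_t$. For an integrable function $f$ on $\mathbb R^d$, put

$$\Lambda_G(f)=p^{|G|}(1-p)^{t-1-|G|}\ \mathbb E_U\int f(u)\,\gamma_{G^+}\Big(y-s^{-1}\sum_{i\in G}Q_iU_i-s^{-1}Q_tu-\sum_{i>t}Q_iD_i\Big)du .$$

Since $C_{G^+}+s^{-2}M_t=C_G$, the formula for the convolution of two Gaussians gives

$$H_{t-1}(G)=\Lambda_G(\varphi_v),\qquad H_t(G)=(1-p)\Lambda_G(\varphi_0),\qquad H_t(G^+)=p\,\Lambda_G(g_v).$$

By Lemma 10,

$$H_t(G)+H_t(G^+)=H_{t-1}(G)-\Lambda_G(e_v)\qquad\text{and}\qquad H_t(G^+)\le2p\,H_{t-1}(G).$$

Combining these with (7), we get

$$\begin{aligned}H_t(G)\theta_t(G)+H_t(G^+)\theta_t(G^+)&=\big(H_{t-1}(G)-\Lambda_G(e_v)\big)\theta_t(G)-H_t(G^+)\big(\theta_t(G)-\theta_t(G^+)\big)\\&\ge H_{t-1}(G)\,\theta_{t-1}(G)-\Lambda_G(|e_v|).\end{aligned}$$

If $G$ is not good, all three values of $\theta$ in (7) are zero. Summing over $G$ therefore gives $F_t(y)\ge F_{t-1}(y)-E_t(y)$, where $E_t(y)=\sum_{G\text{ good}}\Lambda_G(|e_v|)$. The weights $p^{|G|}(1-p)^{t-1-|G|}$ sum to one, so (6) gives

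$$\int E_t(y)\,dy\le\|e_v\|_1\le4e^{-L}.$$

Thus the simulated density is pointwise at least $(1-me^{-L})$ times the real density, minus $\sum_tE_t$. Including the event $|G|>k$, the statistical distance is at most $(m+4n+1)e^{-L}=\delta$.

**Concealing a row.** The log-likelihood ratio of the transcript between $D$ and $(D_{-i},\perp)$, in either direction, has the form $\sum_j(c_j\zeta_j+c_j^2/2)$. Here $c_j=\pm\langle a_{ji},D_i\rangle$ is determined by the past, $\zeta_j$ is standard normal given the past, and $\sum_jc_j^2\le\rho^2$. By the exponential martingale bound, this sum exceeds $\rho^2/2+\rho\sqrt{2L}\le2\rho\sqrt L$ with probability at most $e^{-L}\le\delta$. The hypothesis on $k$ implies $2\rho\sqrt L\le1$, and Lemma 2 completes the proof. □

**Example (Overlapping groups).** Let the rows lie in $[-1,1]$. An analyst adaptively asks for sums over groups of at most $c$ people, such as neighborhoods in a public social graph. Each person belongs to at most $\Delta$ of the groups, and the noise has standard deviation $\sigma$. Then $\rho\le\sqrt\Delta/\sigma$. The squared norm of a matrix is at most the product of its largest absolute row and column sums, so $\lambda\le c\Delta/\sigma^2$. Up to logarithmic terms, a sampling rate of $\sqrt\Delta/\sigma+c\Delta/\sigma^2$ suffices.

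**Example (Orthogonal queries).** Consider $m$ mutually orthogonal $\pm1$-weighted averages, each answered with noise of standard deviation $\alpha\le1$. Then $n\lambda=1/\alpha^2$ and $n\rho=\sqrt m/\alpha$. So $\tilde O(1/\alpha^2+\sqrt m/\alpha)$ rows suffice. Simulating the queries separately and adding the sample sizes, as in Proposition 2 of [GLP11], would use order $m/\alpha^2$ rows.

### 5.2 Tightness for Every Workload

**Proposition 12.** *Fix any non-adaptive queries, and let $\rho^2=\max_i\|M_i\|$ and $\lambda=\|\sum_iM_i\|$. Suppose $\lambda\le1$. If the Gaussian mechanism for these queries is $(0,\rho/12)$-simulable from $k$ rows, then $k\ge n(\rho+\lambda)/42$.*

Intuitively, the simulator must read the most influential row often enough, and it must also reproduce the signal in the top singular direction.

*Proof.* Let $\delta=\rho/12$, and note that $\rho\le\sqrt\lambda\le1$. Let $\Phi$ be the standard normal distribution function.

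Choose $i$ and a unit vector $x$ with $\|Q_ix\|=\rho$. Compare the zero database with the database whose only nonzero row is $D_i=x$. The real outputs are at distance $2\Phi(\rho/2)-1\ge\rho/3$, and the samples are at distance at most $k/n$. Hence $k/n\ge\rho/3-2\delta=\rho/6$.

Next, let $u$ be a top unit eigenvector of $\sum_iM_i$, and let $c_i=\|Q_i^\top u\|$, so that $\sum_ic_i^2=\lambda$. Set $D_i=\sigma_iQ_i^\top u/c_i$ for independent uniform signs $\sigma_i$, with $D_i=0$ if $c_i=0$. Then $\langle u,y\rangle=W+N(0,1)$, where $W=\sum_ic_i\sigma_i$. Let $B$ be the sign of $\langle u,y\rangle$. Since $\mathbb EW^4\le3\lambda^2$,

$$\mathbb E[BW]=\mathbb E[W(2\Phi(W)-1)]\ge\sqrt{2/\pi}\,\big(\mathbb EW^2-\mathbb EW^4/6\big)\ge\lambda/3.\tag{8}$$

In the simulation, $B$ is independent of the unsampled signs, so $\mathbb E[BW]\le\sqrt{\lambda k/n}$. The two expectations differ by at most $2\delta\,\mathbb E|W|\le2\delta\sqrt\lambda\le\lambda/6$. Hence $k/n\ge\lambda/36$. The two bounds together give $\rho+\lambda\le42k/n$. □

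### 5.3 Revisiting the Democrats vs. Republicans Example

The motivating example of [GLP11] releases a noisy vote count for each clique of a social network. Consider its Gaussian version. The rows are $\pm1$, the cliques have size $c$, and each clique's sum is released with noise of standard deviation $1/\rho$. Then $\lambda=\rho^2c$, and Theorem 11 gives zero-knowledge privacy with

$$k=O\big((1+n(\rho+\rho^2c))\log(2n/\delta)\big).$$

This is tight up to the logarithm for zero-knowledge privacy itself, even with constant parameters.

**Proposition 13.** *Suppose that $\rho^2c\le1$ and that $\rho^2n$ exceeds a sufficiently large constant. If this mechanism is $(1,0.1)$-zero-knowledge private with respect to $RS(k)$, then $k\ge n(\rho+\rho^2c)/42$.*

*Proof.* Let the rows be independent uniform signs. Let $W_j$ be $\rho$ times the sum over clique $j$. The adversary outputs the signs $B_j$ of the answers. Put $V=\sum_jB_jW_j$. In the real run the terms are independent, so by (8) the variable $V$ has mean at least $\rho^2n/3$ and variance at most $\rho^2n$.

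In the simulation, condition on $R$, and suppose that $k_j$ rows of clique $j$ are seen. Split $W_j=W'_j+W''_j$ into its seen and unseen parts. Then

$$V\le\sum_j|W'_j|+\sum_jB_jW''_j .$$

The first sum has mean at most $\rho\sum_j\sqrt{k_j}\le\rho\min\{k,\sqrt{kn/c}\}$. The second has mean zero. Each has variance at most $\rho^2n$.

Suppose that $\min\{k,\sqrt{kn/c}\}\le\rho n/6$. By Chebyshev's inequality, the event $V\ge\rho^2n/4$ has probability $1-O(1/(\rho^2n))$ in the real run and $O(1/(\rho^2n))$ in the simulation. This contradicts Definition 1, averaged over $D$. Hence $k\ge\rho n/6$ and $k\ge\rho^2cn/36$, which gives the claim. □

For instance, with cliques of size $\sqrt n$ and $\rho=n^{-1/3}$, the required sample size is $n^{5/6}$ up to a logarithmic factor, for inverse-polynomial $\delta$. Here $(\rho n)^2>n$, so a bound of the form in Theorem 6 would say nothing.

Two questions remain open in the first setting. We do not know whether the exponent four in Theorem 9 can be lowered to two while keeping a polylogarithmic dependence on $1/\delta$. We also do not know whether every efficient memory-private mechanism has an efficient simulator.
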